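\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\fL}{\mathfrak L}
\newcommand{\E}{\mathbb E}
\newcommand{\loc}{\mathrm{loc}}

\title{Predictive Learning of Dense $k$-local Lindbladians\\ from Logarithmically Many Samples}
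\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating a single coefficient of a dense $k$-local Lindbladian on $n$ qubits can take $\Omega(n^2)$ experiments. We show that exponentially fewer suffice to learn a model of its dynamics. Assume only that the total interaction strength at each site is at most $g$, and fix any distribution over input states, which may be entangled. From $\widetilde{\mathcal O}_k(q^{4k}e^{\mathcal O(k^2gT)}\varepsilon^{-4}\log(n/\delta))$ samples, a polynomial-time algorithm returns, with probability $1-\delta$, one valid $k$-local Lindbladian that reproduces each $q$-qubit marginal up to time $T$ with root-mean-square trace-norm error $\varepsilon$. No sparsity, decay or geometry is assumed, and known time-dependent controls are allowed. Model misspecification is amplified by a factor independent of $n$. If the distribution is specified to the learner, the same number of adaptively chosen short-time product-state experiments suffices. We prove that the rate $\varepsilon^{-4}\log n$ is optimal up to logarithms of $1/\varepsilon$, even for protocols with entanglement and quantum memory. We also prove that neither the average over inputs nor the exponential dependence on $T$ can be removed.
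\end{abstract}

\tableofcontents

\section{Introduction}

A main reason to learn the generator of an open quantum system is to predict what the system will do. A learned Lindbladian is used to put error bars on an analog simulation, or to anticipate the effect of noise on a program that has not yet been run~\cite{Kraft}. For a large device, this is practical only if the number of experiments grows slowly with the number $n$ of qubits.

The established approach is to recover the coefficients of the generator. M\"obus, Bergamaschi, Stilck Fran\c ca and Rouz\'e~\cite{MBFR}, Arad et al.~\cite{ACG}, and Lewis, Tang and Wright~\cite{LTW} do so for $k$-local Lindbladians of bounded strength per site. They need $\cO(\log n)$ samples under a bounded-degree or approximate-sparsity promise, and $\widetilde\cO(n^{2k-2})$ samples without one. A polynomial cost is unavoidable: Chen and Yu~\cite{CY} showed that, for $k\ge3$, one coefficient can require $\Omega(n^2)$ experiments. Dense generators are nevertheless common. They describe collective decay, cavity-mediated couplings, and weak crosstalk between all pairs of qubits. The logarithmic-sample verification of local observables in~\cite[Sec.~8]{MBFR} does not reach them, since it needs a finite interaction range in a known metric. We therefore ask:
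\begin{center}
\textit{Do logarithmically many experiments determine a valid Lindbladian that predicts the local behaviour of the system, even when the true coefficients cannot be learned?}
\end{center}

We show that they do, for every $k$-local Lindbladian of bounded strength and every distribution of inputs. Weak dense couplings cannot simply be discarded, because $n$ couplings of size $1/n$ can add up to a field of order one. However, the dynamics depends on them only through a few collective operators, evaluated in the states that the system visits. An operator-valued version of the local Fierz formula of~\cite{MBFR} identifies these operators. We learn them by measuring the evolved state and feeding a noisy copy of the outcome back into the device.

\subsection{Main result}

Let $\cL$ be an unknown Lindbladian whose Hamiltonian and Kossakowski coefficients are each supported on at most $k$ sites. The absolute values of the coefficients touching any one site sum to at most $g$. The learner is told only $k$ and $g$.

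A \emph{task} $\omega$ consists of an $n$-qubit input state and, optionally, a time-dependent control of bounded strength on a fixed set of couplings. A \emph{workload} is an arbitrary probability distribution over tasks. Let $\rho^\omega_t[\cL]$ be the state at time $t$ when $\omega$ is run on a device with generator $\cL$. For a horizon $T$, we measure the quality of a model $\widehat\cL$ by
\begin{equation}\label{eq:err}
\err_q(\cL,\widehat\cL):=\max_{|A|\le q}\Bigl(\E_\omega\sup_{0\le t\le T}\bigl\|\Tr_{\overline A}\bigl(\rho_t^\omega[\cL]-\rho_t^\omega[\widehat\cL]\bigr)\bigr\|_1^2\Bigr)^{1/2}.
\end{equation}
Throughout, $K:=q^ke^{22k^2gT}$, and $\widetilde\cO_k$ hides constants depending on $k$ and powers of $\log(2K/\varepsilon)$.

\paragraph{Distribution-free learning.}
A \emph{replay experiment} runs a random task for a random time and measures every qubit in a random Pauli basis. It then flips a random fraction of the measured qubits, lets the resulting product state evolve briefly, and measures again. The learner needs no description of the workload or of the task that was drawn.

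\begin{theorem}[Predictive learning (informal, see Thm.~\ref{thm:main})]\label{thm:intro}
For every such $\cL$ and every workload,
\begin{equation}\label{eq:introN}
\widetilde\cO_k\Bigl(K^4\varepsilon^{-4}\log\frac n\delta\Bigr)
\end{equation}
replay experiments suffice to output a valid $k$-local Lindbladian $\widehat\cL$ of strength at most $g$ such that $\err_q(\cL,\widehat\cL)\le\varepsilon$ with probability at least $1-\delta$. For fixed $k$, the classical running time is polynomial in $n$ and the number of samples.
\end{theorem}

Thus the whole class is properly and distribution-free learnable from $\cO(\log n)$ samples. The cost is polynomial in $q$, although the model predicts entire $q$-qubit density matrices.

\paragraph{Short-time experiments.}
The device need not run the workload at all.

\begin{theorem}[Short-time learning (informal, see Thm.~\ref{thm:short})]\label{thm:introshort}
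If the workload is specified to the learner, the accuracy and sample count of Theorem~\ref{thm:intro} are achieved using only adaptively chosen product Pauli eigenstates, uncontrolled evolution for time at most $(8kg)^{-1}$, and single-qubit Pauli measurements.
\end{theorem}

These are the experimental primitives of~\cite{MBFR}. Choosing the inputs requires simulating the learner's own models, and we do not claim that this step is classically efficient.

\paragraph{Model misspecification.}
If $\cL$ is an arbitrary Lindbladian, the error in Theorem~\ref{thm:intro} becomes $\varepsilon+\widetilde\cO_k(K)\,\mathrm{opt}$ (Proposition~\ref{prop:mis}). Here $\mathrm{opt}$ is a per-site distance from $\cL$ to the model class, and it never exceeds the diamond distance.

\paragraph{Sample-complexity lower bounds.}
The main features of these statements are forced.

\begin{theorem}[Lower bounds (informal, see Sec.~\ref{sec:lower})]
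Let $k\ge2$ and $gT\ge1$. Parts (a)--(c) hold for adaptive protocols with arbitrary ancillas and quantum memory that know the workload.
\begin{enumerate}
\item[(a)] Error $\varepsilon$ requires $\Omega(\varepsilon^{-4}\log(2n\varepsilon^2))$ samples when $n\ge\varepsilon^{-2}$.
\item[(b)] A small constant error on every product input requires $\Omega(n^2)$ samples.
\item[(c)] For $k\ge6$ and $q\ge2$, a small constant error requires total evolution time $\Omega(g^{-1}\min\{e^{\Omega(gT)},\sqrt n\})$.
\item[(d)] Short-time experiments on uniformly random product inputs need $\Omega_k(n^{k-1})$ samples to predict the evolution of $|0^n\rangle$.
\end{enumerate}
\end{theorem}

\subsection{Technical overview}
Theorem~\ref{thm:intro} rests on three estimates, none of which loses a factor of $n$.

\paragraph{The generator as a differential operator.}
For a Pauli string $R$, let $\partial_R$ be the nested commutator with its single-site factors. We write $\Delta=\cL-\widehat\cL$ as
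\[
\Delta^\dagger(O)=\sum_{1\le|R|\le k}\partial_R(O)\,B_R .
\]
Each $B_R$ can contain polynomially many unresolved coefficients. Still, it is an average of the operators $\Delta^\dagger(Q)$, multiplied by unitaries, over Pauli strings $Q$ supported inside $\supp R$. No inversion back to individual coefficients is needed.

\paragraph{Smoothness of evolved observables.}
For an evolved local observable $O(t)$, the sum of $\|\partial_RO(t)\|$ over $1\le|R|\le k$ grows at most exponentially in $t$. By Duhamel's formula it is then enough to make each $\Delta^\dagger(Q)$ small in mean square in the average visited state.

\paragraph{From entangled states to product states.}
We show that the second moment of a low-degree observable in any state is controlled by its expectation values in the replayed product states. Learning thereby becomes a classical regression problem. The strength bound puts the regression function in an $\ell_1$-ball, which gives the rate $\varepsilon^{-4}\log n$.

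\paragraph{Removing the long runs.}
For Theorem~\ref{thm:introshort}, the learner builds a simulated trajectory in small steps and replays that trajectory instead. A multiplicative-weights rule picks the generator for each step. It ensures that the trajectory nearly solves the true master equation.

\subsection{Comparison with related work}

\paragraph{Learning local Lindbladians.}
The closest work is~\cite{MBFR}. We take from it the model class, the idea of a local Fierz transform, and the fit over valid generators. Related scalar transforms appear in~\cite{ACG,LTW}. For bounded-degree models, these papers give a stronger conclusion than ours: they recover the coefficients, at rate $\varepsilon^{-2}\log n$. For interactions decaying with power $\gamma>p$ on a $p$-dimensional lattice, \cite[Cor.~1.6]{LTW} has rate $\varepsilon^{-2-2pk/(\gamma-p)}\log n$. Our exponent for prediction is $4$ for any decay, or none. For dense generators, the sitewise guarantees of~\cite{MBFR,LTW} cost $\widetilde\cO(n^{2k-2})$ samples, and the optimal entrywise cost is $\widetilde\Theta(n^2)$ for $k\ge3$~\cite{CY}. The generic misspecification bound of~\cite[Sec.~6]{MBFR} concerns coefficients and multiplies the diamond distance by $n^{k-1}$.

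\paragraph{Predicting quantum processes.}
Huang, Chen and Preskill~\cite{HCP} predict local observables after an arbitrary channel, with $\cO(\log n)$ samples at constant error. Their input distribution must be invariant under single-qubit Clifford gates, as must the test distribution in~\cite{DML}. Chen et al.~\cite{CDH} treat nonclassical product distributions with $n^{\cO(\log(1/\varepsilon))}$ samples, and prove hardness for general distributions. Schuster and Elben~\cite{SE} join separately measured pieces of an evolution using random product preparations, at a cost polynomial in $n$ under a low-reactivity assumption. These works allow more general channels and do not return a generator. We restrict the dynamics and allow every input distribution.

\paragraph{Techniques.}
Lemma~\ref{lem:smooth} is a higher-order form of the triple-norm estimates for interacting particle systems~\cite{Lig,MZ}. Multi-commutator bounds on lattices are developed in~\cite{BP}. Lemma~\ref{lem:replay} combines the classical-shadow identity~\cite{HKP} with extrapolation in a noise parameter, as in~\cite{TBG}. Random Pauli measurements were used to round to product states in~\cite{BGKT}. Derivative estimation by interpolation follows~\cite{SF,ACG}, and the regression analysis is the standard one for $\ell_1$-balls~\cite{GR}. Collecting data where the current model leads is an idea from model-based control~\cite{RB}, and our update rule is an approachability argument~\cite{CBL}. The simulation of channels by coins in Lemma~\ref{lem:coin} is the method of~\cite{DKG}.

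\paragraph{Organization.}
Section~\ref{sec:frame} sets up the model. Section~\ref{sec:stab} proves the deterministic stability theorem. Sections~\ref{sec:replay} and~\ref{sec:short} analyse the two protocols, and Section~\ref{sec:mis} treats misspecification. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:app} applies the results to verification.

\section{Framework}\label{sec:frame}

For an $n$-qubit Pauli string $P$, let $|P|$ be the size of its support. Let $P_S$ be the string that agrees with $P$ on $S$ and is the identity elsewhere. We write $\cP_S$ for the strings supported in $S$, $\cP_{\le d}$ for those with $|P|\le d$, and $\cP^\circ_{\le d}:=\cP_{\le d}\setminus\{I\}$. An operator $B=\sum_Pb_PP$ has \emph{degree} at most $d$ if only strings in $\cP_{\le d}$ occur, and $\|B\|_{\ell_1}:=\sum_P|b_P|$. The operator norm is $\|\cdot\|$. For a state $\rho$, the seminorm $\|B\|_\rho:=\Tr(\rho B^\dagger B)^{1/2}$ satisfies
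\begin{equation}\label{eq:rhonorm}
|\Tr(\rho B)|\le\|B\|_\rho\le\|B\|,\qquad \|OB\|_\rho\le\|O\|\,\|B\|_\rho .
\end{equation}

In the Heisenberg picture, a Lindbladian has the form
\[
\cL^\dagger=\sum_vx_v\cE_v,\qquad \cE_P(O)=i[P,O],\qquad \cE_{(P,Q)}(O)=QOP-\tfrac12\{QP,O\}.
\]
Here $v$ runs over nonidentity strings and pairs of such strings, and $x=(h,G)$ with $h$ real and $G\succeq0$. Put $S_P=\supp P$ and $S_{(P,Q)}=\supp P\cup\supp Q$. The generator is \emph{$k$-local} if $x_v=0$ whenever $|S_v|>k$. Its \emph{strength} is
\[
\|x\|_{\loc,1}:=\max_j\sum_{v:\,j\in S_v}|x_v| .
\]
Let $\fL_{k,g}$ be the set of $k$-local Lindbladians of strength at most $g$. Let $\fL^+_{k,g}$ be the subset in which $G$ is a sum of positive blocks on at most $k$ sites each, so that the jump operators are $k$-local. Both sets are convex and compact, and both have semidefinite descriptions of size $n^{\cO(k)}$. We write $\fL$ for either one. A generator of weighted interaction strength $\bar\alpha$ in the sense of~\cite{MBFR} lies in $\fL^+_{k,g}$ with $g=16^k\bar\alpha$, by~\cite[Sec.~4.1]{MBFR}.

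A task is a pair $\omega=(\rho^\omega,\cC^\omega)$ of a state and a piecewise constant family $\cC^\omega(t)$, $0\le t\le T$, of $k$-local Lindbladians. The case $\cC^\omega=0$ is allowed. In a workload, the coefficients of all $\cC^\omega(t)$ are bounded entrywise in absolute value by one array $c$ with $\|c\|_{\loc,1}\le g$. This array describes the couplings that the hardware can drive, and the learner does not need to know it. The state $\rho_t^\omega[\cL]$ solves $\dot\rho_t=(\cL+\cC^\omega(t))(\rho_t)$ with $\rho_0=\rho^\omega$. We use the same notation for a piecewise constant generator in place of $\cL$. The error~\eqref{eq:err} is symmetric and obeys the triangle inequality. Preparations and measurements are ideal.

To treat terms outside the model, let $\Gamma$ be a superoperator with $\Gamma^\dagger(I)=0$ and define
\[
\|\Gamma\|_{\loc,\diamond}:=\inf\ \max_j\sum_{S\ni j}\|\Gamma_S\|_\diamond .
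\]
The infimum is over decompositions $\Gamma=\sum_{S\subseteq[n]}\Gamma_S$ in which $\Gamma_S$ acts on $S$ and $\Gamma_S^\dagger(I)=0$. The regions may have any size, so $\|\Gamma\|_{\loc,\diamond}\le\|\Gamma\|_\diamond$.

\begin{lemma}[Elementary locality bounds]\label{lem:basic}
\begin{enumerate}
\item[(a)] If a linear map $\cM$ acts only on the region $S$ and $\cM(I)=0$, then
\[
\|\cM(O)\|\le\tfrac14\|\cM\|_{\infty\to\infty}\sum_{V\in\cP_S,\,|V|=1}\|[V,O]\| ,
\]
where the induced norm is taken on all $n$ qubits. In particular,
$\|\Gamma^\dagger(O)\|\le\|\Gamma\|_{\loc,\diamond}\sum_{|V|=1}\|[V,O]\|$.
\item[(b)] If $\cL\in\fL_{k,g}$ and $B$ has degree at most $d$, then $\cL^\dagger(B)$ has degree at most $d+k$ and $\|\cL^\dagger(B)\|_{\ell_1}\le2gd\|B\|_{\ell_1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The twirl $E_S(O):=4^{-|S|}\sum_{Q\in\cP_S}QOQ$ is a contraction onto the operators that act trivially on $S$. Hence $\cM(O)=\cM(O-E_SO)$. Since $E_S=\prod_{j\in S}E_{\{j\}}$, telescoping gives $\|O-E_SO\|\le\sum_{j\in S}\|O-E_{\{j\}}O\|$. Finally, $O-E_{\{j\}}O=\frac14\sum_VV[V,O]$, with the sum over the three Pauli operators at $j$. This proves the first bound in (a). Apply it to each $\Gamma_S^\dagger$ to get the second.

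For (b), $\cE_v(P)$ vanishes unless $S_v$ meets $\supp P$. It is supported in $S_v\cup\supp P$ and has $\ell_1$-norm at most $2$.
\end{proof}

In Sections~\ref{sec:stab}--\ref{sec:mis} we choose the unit of time so that $g=1$. Then $K=q^ke^{22k^2T}$.

\section{Dimension-free local stability}\label{sec:stab}

For a Pauli string $R$, define
\[
\partial_R:=\prod_{j\in\supp R}[R_{\{j\}},\,\cdot\,],\qquad \partial_I:=\mathrm{id}.
\]
The factors act on different sites, so they commute.

\subsection{An operator-valued Fierz formula}

\begin{lemma}[Differential form of a local generator]\label{lem:fierz}
Let $\Delta$ be a difference of two $k$-local Lindbladians. For every operator $O$,
\begin{equation}\label{eq:fierz}
\Delta^\dagger(O)=\sum_{R\in\cP^\circ_{\le k}}\partial_R(O)\,B_R,
\qquad
B_R:=4^{-|R|}\sum_{Q\in\cP_{\supp R}}QR\,\Delta^\dagger(Q).
\end{equation}
\end{lemma}
\begin{proof}
First consider a map $\cM(O)=POP'$ with Pauli strings $P,P'$ and $|P|\le k$. Left multiplication by $P_{\{j\}}$ is the sum of $[P_{\{j\}},\cdot\,]$ and right multiplication by $P_{\{j\}}$. Expanding the product over $j\in\supp P$ gives
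\[
POP'=\sum_{S\subseteq\supp P}\partial_{P_S}(O)\,P_{\overline S}P' .
\]
On the other hand, for a string $R$ with support $S$,
\[
4^{-|S|}\sum_{Q\in\cP_S}QR\,\cM(Q)=E_S(RP)\,P'=\mathbf 1_{\{P_S=R\}}\,P_{\overline S}P' .
\]
So~\eqref{eq:fierz} holds for $\cM$, provided the term $R=I$ is included. The map $\Delta^\dagger$ is a linear combination of such maps. Its term $R=I$ vanishes because $B_I=\Delta^\dagger(I)=0$.
\end{proof}

\subsection{Growth of nested commutators}

Fix a workload, a generator $\cL'\in\fL$, and a region $A$ with $|A|\le q$. Let $\Phi^\omega_{t,u}$ be the channel that propagates from time $u$ to time $t$ under $\cL'+\cC^\omega$. For $0\le r\le T$, let
\[
a_R(r):=\sup\bigl\|\partial_R\bigl((\Phi^\omega_{t,u})^\dagger(O)\bigr)\bigr\| .
\]
The supremum is over all tasks, all $0\le u\le t\le T$ with $t-u\le r$, and all $O$ supported in $A$ with $\|O\|\le1$. It is taken separately for each $R$, which will allow us to average over tasks term by term.

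\begin{lemma}[Smoothness]\label{lem:smooth}
We have $\sum_{R\in\cP^\circ_{\le k}}a_R(T)\le(6kq)^ke^{21k^2T}$.
\end{lemma}
\begin{proof}
Fix $\omega,t,O$. Write $\cM_u:=(\cL'+\cC^\omega(u))^\dagger$ and $O_u:=\Phi_{t,u}^\dagger(O)$, so that $\frac{d}{du}O_u=-\cM_u(O_u)$. Differentiating $\Phi_{w,u}^\dagger(\partial_RO_w)$ in $w$ and integrating gives
\begin{equation}\label{eq:duhcomm}
\partial_RO_u=\Phi_{t,u}^\dagger(\partial_RO)+\int_u^t\Phi_{w,u}^\dagger\bigl([\partial_R,\cM_w](O_w)\bigr)\,dw .
\end{equation}
The maps $\Phi^\dagger$ are unital and completely positive, so they contract the operator norm. The coefficients of $\cM_w$ are bounded entrywise by $\bar x_v:=|x_v(\cL')|+c_v$. This array does not depend on $\omega$ or $w$, and $\|\bar x\|_{\loc,1}\le2$.

Take a coordinate $v$ and put $S=S_v$. Maps on disjoint sites commute, so
$[\partial_R,\cE_v]=[\partial_{R_S},\cE_v]\,\partial_{R_{\overline S}}$.
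This is zero if $R_S=I$. Otherwise $[\partial_{R_S},\cE_v]$ acts on $S$, annihilates $I$, and has induced norm at most $4\cdot2^{|R_S|}$. We apply Lemma~\ref{lem:basic}(a) to this map, insert the result in~\eqref{eq:duhcomm}, and take suprema:
\begin{equation}\label{eq:hier}
a_R(r)\le a_R(0)+\int_0^r\sum_{v:\,R_{S_v}\ne I}\bar x_v\,2^{|R_{S_v}|}\sum_{V\in\cP_{S_v},\,|V|=1}a_{VR_{\overline{S_v}}}(w)\,dw .
\end{equation}
The new string $R':=VR_{\overline{S_v}}$ loses at least one site of $R$ and gains exactly one. Hence $1\le|R'|\le|R|$, and the system~\eqref{eq:hier} closes on $\cP^\circ_{\le k}$.

Set $\theta:=1/(6k)$ and $a(r):=\sum_{R\in\cP^\circ_{\le k}}\theta^{|R|}a_R(r)$. Multiply~\eqref{eq:hier} by $\theta^{|R|}$ and sum over $R$. A triple $(R,v,V)$ is determined by four data: the string $R'$, the site $j\in\supp R'$ of $V$, the coordinate $v$ with $j\in S_v$, and the string $R_{S_v}\ne I$. Moreover,
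\[
\theta^{|R|}2^{|R_{S_v}|}=\theta^{|R'|-1}(2\theta)^{|R_{S_v}|},
\qquad
\sum_{P\in\cP_{S_v}\setminus\{I\}}(2\theta)^{|P|}\le(1+6\theta)^k-1\le e-1 .
\]
There are at most $k$ choices of $j$, and the sum over $v$ contributes at most $2$. Since $k\cdot2\cdot\theta^{-1}(e-1)\le21k^2$, we obtain $a(r)\le a(0)+21k^2\int_0^ra(w)\,dw$. The function $a$ is bounded and monotone, so Gr\"onwall's inequality gives $a(T)\le a(0)e^{21k^2T}$.

Finally, $a_R(0)\le2^{|R|}$, and $a_R(0)=0$ unless $\supp R\subseteq A$. Thus $a(0)\le\sum_{l=1}^k\binom qlk^{-l}\le q^k$. The claim follows from $\theta^{|R|}\ge(6k)^{-k}$.
\end{proof}

\subsection{From generator residuals to prediction error}

\begin{theorem}[Stability]\label{thm:stab}
Let $\cL'\in\fL$, and let $\cN(t)$ be a piecewise constant family of Lindbladians. Suppose that $\cN(t)-\cL'=\Delta_t+\Gamma$, where each $\Delta_t$ is a difference of two $k$-local Lindbladians. Put $\sigma_t:=\E_\omega\rho_t^\omega[\cN]$. If
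\begin{equation}\label{eq:resid}
\frac1T\int_0^T\|\Delta_t^\dagger(Q)\|_{\sigma_t}^2\,dt\le\eta^2\qquad\text{for every }Q\in\cP^\circ_{\le k},
\end{equation}
then $\err_q(\cN,\cL')\le(6k)^kK\,(\eta+\|\Gamma\|_{\loc,\diamond})$.
\end{theorem}
\begin{proof}
Fix $A$, and write $a_R:=a_R(T)$, $\gamma:=\|\Gamma\|_{\loc,\diamond}$ and $\rho_u:=\rho^\omega_u[\cN]$. Let $O$ be supported in $A$ with $\|O\|\le1$, and put $O_u:=(\Phi_{t,u}^\omega)^\dagger(O)$. When we differentiate $\Tr(\rho_uO_u)$ in $u$, the control cancels. Therefore
\[
\Tr\bigl[O(\rho_t^\omega[\cN]-\rho_t^\omega[\cL'])\bigr]=\int_0^t\Tr\bigl[\rho_u(\Delta_u+\Gamma)^\dagger(O_u)\bigr]\,du .
\]
Lemma~\ref{lem:basic}(a) gives $\|\Gamma^\dagger(O_u)\|\le\gamma\sum_Ra_R$. Lemma~\ref{lem:fierz} and~\eqref{eq:rhonorm} give
\begin{equation}\label{eq:key}
\|\Delta_u^\dagger(O_u)\|_{\rho_u}\le\sum_{R\in\cP^\circ_{\le k}}a_R\,4^{-|R|}\sum_{Q\in\cP_{\supp R}}\|\Delta_u^\dagger(Q)\|_{\rho_u}.
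\end{equation}
Neither bound depends on $O$ or $t$. With $J_Q(\omega):=\int_0^T\|\Delta_u^\dagger(Q)\|_{\rho_u}du$, duality of the trace norm yields
\[
\sup_{t\le T}\bigl\|\Tr_{\overline A}(\rho_t^\omega[\cN]-\rho_t^\omega[\cL'])\bigr\|_1
\le\sum_Ra_R\Bigl(T\gamma+4^{-|R|}\sum_{Q\in\cP_{\supp R}}J_Q(\omega)\Bigr).
\]
The quantity $\|B\|_\rho^2$ is linear in $\rho$. Hence Cauchy--Schwarz and~\eqref{eq:resid} give $\E_\omega J_Q^2\le T^2\eta^2$. By Minkowski's inequality, the root mean square of the right-hand side is at most $T(\gamma+\eta)\sum_Ra_R$. Lemma~\ref{lem:smooth} and $T\le e^{k^2T}$ finish the proof.
\end{proof}

\section{Learning from replay experiments}\label{sec:replay}

We now arrange~\eqref{eq:resid} experimentally. Let $\mathcal S$ be the set of the $6^n$ products of single-qubit Pauli eigenstates. For Hermitian $B,B'$, a state $s\in\mathcal S$, and a distribution $\mu$ on $\mathcal S$, write
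\[
B(s):=\langle s|B|s\rangle,\qquad \langle B,B'\rangle_\mu:=\E_{s\sim\mu}B(s)B'(s),\qquad\|B\|_\mu^2:=\langle B,B\rangle_\mu .
\]
Measuring each qubit in an independent uniformly random Pauli basis is the POVM $M_s:=3^{-n}|s\rangle\langle s|$. A one-qubit calculation, applied at each site, gives
\begin{equation}\label{eq:shadow}
\sum_{s\in\mathcal S}3^{|P|}P(s)\,M_s=P\qquad\text{for every Pauli string }P .
\end{equation}

\subsection{The replay inequality}

The \emph{replay distribution} $\mu_\rho$ of a state $\rho$ is sampled as follows. Measure $\rho$ with the POVM $(M_s)$, and draw one number $\lambda$ uniformly from $[-1,1]$. Then, independently at each site and with probability $(1-\lambda)/2$, replace the observed eigenstate by the orthogonal one. The map $\rho\mapsto\mu_\rho$ is affine.

\begin{lemma}[Replay inequality]\label{lem:replay}
For every state $\rho$ and every Hermitian $B$ of degree at most $d$,
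\[
\|B\|_\rho\le(d+1)6^d\,\|B\|_{\mu_\rho}.
\]
\end{lemma}
\begin{proof}
Write $B=\sum_Pb_PP$ and $p_s(\lambda):=\sum_Pb_P\lambda^{|P|}P(s)$. This is a real polynomial of degree at most $d$. By~\eqref{eq:shadow}, $B=\sum_sp_s(3)M_s$. Expanding $\sum_s(p_s(3)-B)M_s(p_s(3)-B)\succeq0$ gives $B^2\preceq\sum_sp_s(3)^2M_s$. Therefore
\[
\|B\|_\rho^2\le\E_s\,p_s(3)^2 ,
\]
where $s$ is the outcome of the measurement on $\rho$.

Let $L_l$ be the Legendre polynomials. The functions $\sqrt{2l+1}\,L_l$ are orthonormal for uniform $\lambda\in[-1,1]$, and Laplace's integral formula gives $|L_l(3)|\le(3+\sqrt8)^l\le6^l$. Expand $p_s$ in this basis and apply Cauchy--Schwarz:
\[
p_s(3)^2\le\sum_{l=0}^d(2l+1)L_l(3)^2\;\E_\lambda\,p_s(\lambda)^2\le(d+1)^236^d\,\E_\lambda\,p_s(\lambda)^2 .
\]
Let $s'$ be the state after the flips. Then $\E[P(s')\mid s,\lambda]=\lambda^{|P|}P(s)$, so $\E[B(s')\mid s,\lambda]=p_s(\lambda)$. By Jensen's inequality, $\E_{s,\lambda}\,p_s(\lambda)^2\le\|B\|^2_{\mu_\rho}$.
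\end{proof}

The flips are needed. For $\rho=|0^n\rangle\langle0^n|$ and $B=\frac1n\sum_jZ_j-\frac13$, we have $\|B\|_\rho=\frac23$, while $B(s)$ is of order $n^{-1/2}$ on the unflipped outcomes.

\subsection{Single-shot derivative estimates}

Let $\cB$ be the set of Hermitian operators of degree at most $2k$ and $\ell_1$-norm at most $2k$. By Lemma~\ref{lem:basic}(b), $\cL^\dagger(Q)\in\cB$ for all $\cL\in\fL$ and $Q\in\cP^\circ_{\le k}$.

Fix an integer $m\ge1$ and put $\tau:=1/(8k)$. Take the nodes $t_i:=\frac\tau2(1-\cos\frac{i\pi}m)$ for $0\le i\le m$. Let $w_i$ be the weights such that $p'(0)=\sum_iw_ip(t_i)$ for all polynomials of degree at most $m$, and put $W:=\sum_i|w_i|$.

To \emph{probe} a state $s\in\mathcal S$, draw $i$ with probability $|w_i|/W$ and evolve $s$ for time $t_i$ with no control. Then measure the POVM $(M_s)$. If the outcome is $s'$, record the labels
\[
y_Q:=W\operatorname{sgn}(w_i)\,3^{|Q|}Q(s'),\qquad Q\in\cP^\circ_{\le k}.
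\]

\begin{lemma}[Labels]\label{lem:label}
We have $W=16km^2$ and $|y_Q|\le3^kW$. If the device has generator $\cL\in\fL$, then
$\bigl|\E[y_Q\mid s]-(\cL^\dagger Q)(s)\bigr|\le W4^{-m-1}$.
\end{lemma}
\begin{proof}
Lagrange's formula gives $w_0=-\sum_{j\ge1}t_j^{-1}$ and, for $i\ge1$, $w_i=t_i^{-1}\prod_{j\ge1,\,j\ne i}t_j/(t_j-t_i)$. So $w_i$ has sign $(-1)^{i+1}$. The $m$-th Chebyshev polynomial in the variable $1-2t/\tau$ equals $(-1)^i$ at $t_i$ and has derivative $-2m^2/\tau$ at $0$. Hence $W=2m^2/\tau$. The bound on $y_Q$ is immediate.

Let $f(t):=(e^{t\cL^\dagger}Q)(s)$. By~\eqref{eq:shadow}, $\E[y_Q\mid s]=\sum_iw_if(t_i)$. Iterating Lemma~\ref{lem:basic}(b) gives $|f^{(r)}(t)|\le\|(\cL^\dagger)^rQ\|\le(2k)^rr!$ for $t\ge0$. On $[0,\tau]$, the function $f$ therefore differs from its Taylor polynomial of degree $m$ by at most $(2k\tau)^{m+1}=4^{-m-1}$. The weights are exact on that polynomial, whose derivative at $0$ is $(\cL^\dagger Q)(s)$.
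\end{proof}

\subsection{Fitting a valid generator}

Suppose that states $s_1,\dots,s_N$ have been probed, with labels $y_{i,Q}$. Put $\|B\|_N^2:=\frac1N\sum_iB(s_i)^2$ and compute
\begin{equation}\label{eq:fit}
\widetilde F_Q\in\argmin_{B\in\cB}\frac1N\sum_{i=1}^N\bigl(B(s_i)-y_{i,Q}\bigr)^2,
\qquad
\widehat\cL\in\argmin_{\cL'\in\fL}\ \max_{Q\in\cP^\circ_{\le k}}\bigl\|\cL'^\dagger(Q)-\widetilde F_Q\bigr\|_N .
\end{equation}
The next lemma allows adaptive inputs and biased labels, for use in later sections.

\begin{lemma}[Regression over valid generators]\label{lem:fit}
Let $\cL_*\in\fL$ and $F_Q:=\cL_*^\dagger(Q)$. Suppose that $s_i$ has law $\mu_i$ given the earlier rounds, that $|y_{i,Q}|\le3^kW$, and that
\[
\bigl|\E[y_{i,Q}\mid s_i,\text{earlier rounds}]-F_Q(s_i)\bigr|\le\beta .
\]
Put $\bar\mu:=\frac1N\sum_i\mu_i$. With probability at least $1-\delta$,
\[
\max_{Q\in\cP^\circ_{\le k}}\|(\widehat\cL-\cL_*)^\dagger(Q)\|_{\bar\mu}=\cO_k\Bigl(\beta+m\Bigl(\frac{\log(2n/\delta)}N\Bigr)^{1/4}\Bigr).
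\]
\end{lemma}
\begin{proof}
Let $M:=|\cP_{\le2k}|\le(4n)^{2k}$ and $\zeta:=\sqrt{2\log(4M^2/\delta)/N}$. Let $\xi_{i,Q}$ be $y_{i,Q}$ minus the conditional mean in the statement. We apply the Azuma--Hoeffding inequality to at most $2M^2$ martingales. With probability at least $1-\delta$, for all $Q\in\cP^\circ_{\le k}$ and $P,P'\in\cP_{\le2k}$,
\begin{equation}\label{eq:azuma}
\Bigl|\frac1N\sum_i\xi_{i,Q}P(s_i)\Bigr|\le2\cdot3^kW\zeta,
\qquad
\Bigl|\frac1N\sum_iP(s_i)P'(s_i)-\langle P,P'\rangle_{\bar\mu}\Bigr|\le2\zeta .
\end{equation}
The operator $D:=\widetilde F_Q-F_Q$ has $\|D\|_{\ell_1}\le4k$. Since $F_Q\in\cB$, optimality of $\widetilde F_Q$ gives
\[
\|D\|_N^2\le\frac2N\sum_iD(s_i)\bigl(y_{i,Q}-F_Q(s_i)\bigr)\le2\beta\|D\|_N+16k3^kW\zeta .
\]
So $\|D\|_N\le r:=2\beta+(16k3^kW\zeta)^{1/2}$ for every $Q$. Thus $\cL_*$ has value at most $r$ in the second program of~\eqref{eq:fit}. The triangle inequality then gives $\|(\widehat\cL-\cL_*)^\dagger Q\|_N\le2r$. This operator also has $\ell_1$-norm at most $4k$. The second bound in~\eqref{eq:azuma} therefore implies
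$\|(\widehat\cL-\cL_*)^\dagger Q\|_{\bar\mu}^2\le4r^2+32k^2\zeta$. Substituting $W=16km^2$ proves the claim.
\end{proof}

\subsection{Prediction guarantee}

Given $\varepsilon,\delta\in(0,1)$ and a sufficiently small constant $c_k\in(0,1]$, set
\begin{equation}\label{eq:params}
\eta:=\frac{c_k\varepsilon}K,\qquad
m:=\min\{l\ge1:16kl^24^{-l-1}\le\eta^2\},\qquad
N:=\Bigl\lceil m^4\eta^{-4}\log\frac{2n}\delta\Bigr\rceil .
\end{equation}
Then $m=\cO_k(\log(2K/\varepsilon))$.

\begin{protocol}[Replay learning]\label{prot:replay}
Repeat the following independently $N$ times.
\begin{enumerate}
\item Draw a task from the workload and run it for a time drawn uniformly from $[0,T]$.
\item Measure the resulting state and apply the random flips that define the replay distribution.
\item Probe the product state so obtained.
\end{enumerate}
Output the generator $\widehat\cL$ of~\eqref{eq:fit}.
\end{protocol}

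Step 3 can follow a mid-circuit measurement, or it can be a fresh run in which the recorded product state is prepared.

\begin{theorem}[Distribution-free learning of a valid generator]\label{thm:main}
For every $\cL\in\fL$ and every workload, Protocol~\ref{prot:replay} outputs $\widehat\cL\in\fL$ such that $\err_q(\cL,\widehat\cL)\le\varepsilon$ with probability at least $1-\delta$. It uses
\[
N=\cO_k\Bigl(\frac{K^4}{\varepsilon^4}\,\log^4\frac{2K}\varepsilon\,\log\frac{2n}\delta\Bigr)
\]
experiments, total evolution time at most $N(T+\tau)$, and $\operatorname{poly}(n^k,N)$ classical time.
\end{theorem}
\begin{proof}
Let $\sigma_t:=\E_\omega\rho_t^\omega[\cL]$ and $\bar\sigma:=\frac1T\int_0^T\sigma_t\,dt$. The probed states are independent with law $\mu_{\bar\sigma}$. Put $\Delta:=\cL-\widehat\cL$. By Lemma~\ref{lem:label}, Lemma~\ref{lem:fit} applies with $\cL_*=\cL$ and $\beta=\eta^2$. With probability at least $1-\delta$, it gives $\|\Delta^\dagger Q\|_{\mu_{\bar\sigma}}=\cO_k(\eta)$ for all $Q\in\cP^\circ_{\le k}$. Each $\Delta^\dagger Q$ is Hermitian of degree at most $2k$, so Lemma~\ref{lem:replay} yields
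\[
\frac1T\int_0^T\|\Delta^\dagger Q\|_{\sigma_t}^2\,dt=\|\Delta^\dagger Q\|^2_{\bar\sigma}=\cO_k(\eta^2).
\]
Apply Theorem~\ref{thm:stab} with $\cN=\cL$, $\cL'=\widehat\cL$ and $\Gamma=0$. The error is $\cO_k(K\eta)$, which is at most $\varepsilon$ when $c_k$ is small enough.

The programs in~\eqref{eq:fit} are $\cO_k(n^k)$ convex quadratic programs and one semidefinite program. They have size $\operatorname{poly}(n^k,N)$ and explicit bounded feasible sets. Taking $h=0$ and small multiples of the identity for the positive blocks gives an interior point of $\fL$. Feasible solutions within $\eta^2$ of the optimum can therefore be found in polynomial time. Using them adds only $\cO(\eta)$ to the bound in Lemma~\ref{lem:fit}.
\end{proof}

\section{Learning from short-time experiments alone}\label{sec:short}

Now the learner knows the workload but may only probe product states. It cannot sample $\mu_{\bar\sigma}$, because $\bar\sigma$ depends on the unknown generator.

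We use the following regret bound~\cite[Thm.~2.2]{CBL}. Let $\Xi_1,\dots,\Xi_N\in[-b,b]^J$ be any sequence of vectors. Let $p_i$ be the probability vector proportional to $\exp(\kappa\sum_{l<i}\Xi_l)$, where $\kappa:=b^{-1}\sqrt{2\log J/N}$. Then
\begin{equation}\label{eq:hedge}
\max_{a\in[J]}\sum_{i=1}^N\Xi_i(a)\le\sum_{i=1}^N\langle p_i,\Xi_i\rangle+b\sqrt{2N\log J}.
\end{equation}
Our indices are the pairs $a=(Q,U)$ with $Q\in\cP^\circ_{\le k}$ and $U\in\mathcal U:=\{\pm2kP:P\in\cP_{\le2k}\}$. The convex hull of $\mathcal U$ is $\cB$, and $\log J=\cO_k(\log 2n)$. We take $b:=4k(2k+3^kW)$ and the parameters~\eqref{eq:params}.

\begin{protocol}[Short-time learning]\label{prot:short}
Put $u_i:=iT/N$. The learner constructs a piecewise constant generator $\cN(t)$, one interval per round. For $i=1,\dots,N$:
\begin{enumerate}
\item Let $\mu_i$ be the replay distribution of the simulated state $\E_\omega\rho^\omega_{u_{i-1}}[\cN]$. This state involves only the part of $\cN$ that has already been chosen.
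\item With $p_i$ as above, choose
\[
\cL_i\in\argmin_{\cL'\in\fL}\sum_{Q,U}p_i(Q,U)\,\|\cL'^\dagger(Q)-U\|^2_{\mu_i}.
\]
Set $\cN(t):=\cL_i$ on $[u_{i-1},u_i)$ and $F^i_Q:=\cL_i^\dagger(Q)$.
\item Draw $s_i\sim\mu_i$, probe it on the device, and set
\[
\Xi_i(Q,U):=\bigl(F_Q^i(s_i)-U(s_i)\bigr)\bigl(F_Q^i(s_i)-y_{i,Q}\bigr)\in[-b,b].
\]
\end{enumerate}
Output the time-independent generator $\widehat\cL$ of~\eqref{eq:fit}.
\end{protocol}

\begin{theorem}[Long-time prediction from short-time data]\label{thm:short}
For every $\cL\in\fL$ and every specified workload, Protocol~\ref{prot:short} outputs $\widehat\cL\in\fL$ such that $\err_q(\cL,\widehat\cL)\le\varepsilon$ with probability at least $1-\delta$. The number of experiments obeys the bound of Theorem~\ref{thm:main}. Each consists of a product Pauli preparation, uncontrolled evolution for time at most $\tau$, and single-qubit Pauli measurements.
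\end{theorem}
\begin{proof}
Write $F_Q:=\cL^\dagger(Q)$ and $\widehat F_Q:=\widehat\cL^\dagger(Q)$. We show that the simulated trajectory is close to the trajectories of both $\cL$ and $\widehat\cL$.

Define $z_i(Q,U):=\langle F_Q^i-U,\,F_Q^i-F_Q\rangle_{\mu_i}$. The class $\fL$ is convex and contains $\cL$. So the objective in Step 2 has nonnegative derivative at $\cL_i$ in the direction $\cL-\cL_i$. This says exactly that
\begin{equation}\label{eq:foc}
\langle p_i,z_i\rangle\le0 .
\end{equation}
The objects $\mu_i,p_i,\cL_i$ are determined by the earlier rounds. By Lemma~\ref{lem:label}, the conditional mean of $\Xi_i(Q,U)$ given those rounds is within $4k\eta^2$ of $z_i(Q,U)$. Apply the Azuma--Hoeffding inequality to the $J$ coordinates of $\Xi_i$ and to $\langle p_i,\Xi_i\rangle$. Together with~\eqref{eq:hedge} and~\eqref{eq:foc}, this gives, with probability at least $1-\delta/2$,
\[
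\max_{Q,U}\frac1N\sum_iz_i(Q,U)\le8k\eta^2+\cO\Bigl(b\sqrt{\log(J/\delta)/N}\Bigr)=\cO_k(\eta^2).
\]
The quantity $z_i(Q,U)$ is affine in $U$, and $F_Q$ is a convex combination of elements of $\mathcal U$. We may therefore substitute $U=F_Q$, which gives
\[
\frac1N\sum_i\|F_Q^i-F_Q\|_{\mu_i}^2=\cO_k(\eta^2)\qquad\text{for all }Q .
\]
By Lemma~\ref{lem:fit}, with probability at least $1-\delta/2$ we also have $\frac1N\sum_i\|\widehat F_Q-F_Q\|_{\mu_i}^2=\cO_k(\eta^2)$ for all $Q$. On both events, for each $\cL'\in\{\cL,\widehat\cL\}$,
\begin{equation}\label{eq:both}
\frac1N\sum_i\|(\cL_i-\cL')^\dagger Q\|^2_{\mu_i}=\cO_k(\eta^2)\qquad\text{for all }Q .
\end{equation}

The rest of the argument is deterministic. Put $\sigma_t:=\E_\omega\rho_t^\omega[\cN]$ and $B:=(\cL_i-\cL')^\dagger Q$. The operator $B^2$ has degree at most $4k$ and $\ell_1$-norm at most $16k^2$. Each generator $\cL_i+\cC^\omega(t)$ has strength at most $2$. By Lemma~\ref{lem:basic}(b), $\Tr(\sigma_tB^2)$ changes at rate at most $256k^3$. For $t\in[u_{i-1},u_i]$, Lemma~\ref{lem:replay} now gives
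\[
\|B\|^2_{\sigma_t}\le\|B\|^2_{\sigma_{u_{i-1}}}+256k^3T/N=\cO_k\bigl(\|B\|_{\mu_i}^2+\eta^2\bigr),
\]
where we used $T/N\le K\eta^4\le\eta^2$. By~\eqref{eq:both}, condition~\eqref{eq:resid} holds for $\Delta_t=\cN(t)-\cL'$ with $\cO_k(\eta)$ in place of $\eta$. Theorem~\ref{thm:stab} bounds both $\err_q(\cN,\cL)$ and $\err_q(\cN,\widehat\cL)$ by $\cO_k(K\eta)$. For small enough $c_k$, the triangle inequality gives the claim.
\end{proof}

\section{Model-misspecified learning}\label{sec:mis}

Let the device now follow an arbitrary Lindbladian $\cL$, with no locality or strength assumption. Define
\[
\mathrm{opt}:=\min_{\cL_*\in\fL}\|\cL-\cL_*\|_{\loc,\diamond}.
\]
The minimum exists because $\fL$ is compact. Unmodelled terms of any weight and of total size $\gamma$ per site give $\mathrm{opt}\le\gamma$, although their diamond norm can be of order $n\gamma$.

\begin{proposition}[Dimension-free robustness]\label{prop:mis}
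For every Lindbladian $\cL$ and every workload, Protocol~\ref{prot:replay}, with unchanged parameters, outputs $\widehat\cL\in\fL$ such that, with probability at least $1-\delta$,
\[
\err_q(\cL,\widehat\cL)\le\varepsilon+\cO_k\bigl(K\log^2(2K/\varepsilon)\bigr)\,\mathrm{opt}.
\]
\end{proposition}
\begin{proof}
Let $\cL_*$ attain the minimum and put $\Gamma:=\cL-\cL_*$. Apply Theorem~\ref{thm:stab} to the single task $(|s\rangle\langle s|,0)$, with horizon $\tau$, $q=k$, $\cN=\cL$, $\cL'=\cL_*$ and $\Delta_t=0$. For all $t\le\tau$, $s\in\mathcal S$ and $Q\in\cP^\circ_{\le k}$, it gives
\[
|(e^{t\cL^\dagger}Q)(s)-(e^{t\cL_*^\dagger}Q)(s)|=\cO_k(\mathrm{opt}).
\]
So the mean label differs by $\cO_k(W\,\mathrm{opt})$ from its value on a device governed by $\cL_*$. Lemma~\ref{lem:fit} therefore applies to $\cL_*$ with $\beta=\eta^2+\cO_k(m^2\mathrm{opt})$.

Let $\bar\sigma$ be the average state of the actual device. Lemmas~\ref{lem:fit} and~\ref{lem:replay} give $\|(\cL_*-\widehat\cL)^\dagger Q\|_{\bar\sigma}=\cO_k(\eta+m^2\mathrm{opt})$ for all $Q$. Now apply Theorem~\ref{thm:stab} with $\cN=\cL$, $\cL'=\widehat\cL$, $\Delta_t=\cL_*-\widehat\cL$ and the residual $\Gamma$.
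\end{proof}

\section{Lower bounds for predictive learning}\label{sec:lower}

A \emph{general protocol} uses channels $e^{t\cL}$ at most $N$ times, with adaptively chosen $t\ge0$. Between uses it may apply any operation to the system and to ancillas. It knows the workload, and its predictions need not come from a generator. It must succeed with probability at least $2/3$ for every $\cL\in\fL^+_{k,g}$. All workloads below have product inputs and no controls, so a replay experiment counts as two uses. After rescaling time, the problem depends on $g$ and $T$ only through $gT$, and it gets harder as $gT$ grows.

We use Fano's inequality and the following form of Assouad's lemma~\cite{Yu}. Suppose that, for every $\theta\in\{\pm1\}^d$, a protocol recovers all but $d/16$ of the signs with probability at least $2/3$. Then two sign vectors that differ in one place give output laws at total variation distance at least $1/4$. Indeed, the expected fraction of wrong signs is at most $3/8$. For uniform $\theta$ it is at least $(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the largest distance between neighbours.

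\subsection{The optimal rate}

Label the qubits $0,\dots,n-1$. For an integer $d\ge2$ and a set $J\subseteq\{1,\dots,n-1\}$ with $|J|\le d$, define
\[
\cL_J(\rho):=-\frac id\sum_{j\in J}[Z_0Z_j,\rho]+\sum_{j=0}^{n-1}(Z_j\rho Z_j-\rho).
\]
Then $\cL_J\in\fL^+_{2,2}$. The workload has inputs $|+\rangle|z\rangle$, where $z\in\{\pm1\}^{n-1}$ is a uniformly random list of $Z$-eigenvalues. At time $1/2$, the expectation of $Y_0$ is
\begin{equation}\label{eq:FJ}
f_J(z)=e^{-1}\sin\Bigl(\frac1d\sum_{j\in J}z_j\Bigr).
\end{equation}
Let $\mathbb P_J$ be the law of the output of a given general protocol on $\cL_J$.

\begin{lemma}[Information about one coupling]\label{lem:coin}
If $|J|<d$ and $j\in\{1,\dots,n-1\}\setminus J$, then $D(\mathbb P_{J\cup\{j\}}\|\mathbb P_J)\le4N/d^2$.
\end{lemma}
\begin{proof}
All terms of the generators commute. It therefore suffices to compare dephasing on qubits $0$ and $j$ with and without the rotation $e^{-i\phi Z_0Z_j}$, where $\phi=t/d$ and $t>0$.

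Write these two channels as $\rho\mapsto\sum\chi_{P,Q}P\rho Q$ in the basis $(I,Z_0Z_j,Z_0,Z_j)$. Dephasing has the matrix
\[
\chi=e^{-2t}\operatorname{diag}(\cosh^2t,\ \sinh^2t,\ \sinh t\cosh t,\ \sinh t\cosh t).
\]
The rotated channel has a matrix $\chi'$, obtained by conjugating both $2\times2$ blocks by $e^{-i\phi X}$. The second block is scalar and does not change. On the first block, $\chi'-\chi$ has diagonal entries $\mp e^{-2t}\sin^2\phi$ and off-diagonal entries of modulus $e^{-2t}|\sin\phi\cos\phi|$. Since $\sinh t\ge t$,
\[
\|\chi^{-1/2}(\chi'-\chi)\chi^{-1/2}\|\le\frac{\phi^2}{\sinh^2t}+\frac{\phi}{\sinh t\cosh t}\le\frac2d=:\nu\le1 .
\]
Thus $\chi_\pm:=\chi\pm(\chi'-\chi)/\nu$ are positive semidefinite. They are affine combinations of trace-preserving maps, so they define channels. Moreover,
\[
\chi=\tfrac12\chi_++\tfrac12\chi_-,\qquad\chi'=\tfrac{1+\nu}2\chi_++\tfrac{1-\nu}2\chi_- .
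\]
The mixing weights do not depend on $t$. So under both hypotheses the protocol is the same process applied to $N$ independent coins, which are fair in one case and have bias $\nu$ in the other. Each coin contributes relative entropy at most $\nu^2$. Data processing gives the claim.
\end{proof}

\begin{theorem}[Optimality of $\varepsilon^{-4}\log n$]\label{thm:rate}
Let $k\ge2$, $q\ge1$, $gT\ge1$, $\varepsilon\le1/16$ and $n\ge\varepsilon^{-2}$. A general protocol with prediction error at most $\varepsilon$ on the workload above has $N=\Omega(\varepsilon^{-4}\log(2n\varepsilon^2))$.
\end{theorem}
\begin{proof}
Normalize $g=2$. Put $d:=\lfloor1/(128\varepsilon^2)\rfloor\ge2$ and $\ell:=\lfloor(n-1)/d\rfloor\ge32n\varepsilon^2$. Take $d$ disjoint blocks of $\ell$ sites in $\{1,\dots,n-1\}$, and form $J$ by drawing one site uniformly from each block.

By~\eqref{eq:FJ}, $\E_z[f_J(z)z_j]=\alpha\,\mathbf 1_{\{j\in J\}}$, where
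\[
\alpha=e^{-1}\sin(1/d)\cos^{d-1}(1/d)\ge e^{-1}\cdot\frac{0.95}d\cdot\frac78\ge\frac1{4d}.
\]
A successful protocol yields a function $\widehat f$ with $\E_z(\widehat f-f_J)^2\le\varepsilon^2$. In each block, guess the site that maximizes $\E_z[\widehat f(z)z_j]$. A wrong guess forces the errors in two Fourier coefficients to sum to at least $\alpha$. By Parseval's identity, it contributes at least $\alpha^2/2$ to the squared error. So at most $32d^2\varepsilon^2\le d/4$ guesses are wrong. It follows that some block is guessed correctly with probability at least $\frac23\cdot\frac34=\frac12$.

Condition on the set $J'$ of sites drawn in the other blocks. The mutual information between the remaining site and the output is at most $\max_jD(\mathbb P_{J'\cup\{j\}}\|\mathbb P_{J'})\le4N/d^2$. Fano's inequality gives $\frac12\log\ell\le4N/d^2+\log2$. Since $\ell\ge32$, we conclude that $N\ge\frac{d^2}{16}\log\ell$.
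\end{proof}

\subsection{Worst-case inputs and uniformly random probes}

\begin{proposition}[The average over inputs is necessary]
Let $k\ge2$, $gT\ge1$ and $n\ge3$. A general protocol that predicts one-qubit marginals to error $1/200$ simultaneously for all product inputs has $N\ge(n-1)^2/32$.
\end{proposition}
\begin{proof}
Take $d=n-1$ and let $J$ be any subset. On $[-1,1]$, the derivative of $e^{-1}\sin$ exceeds $1/6$. Hence $\max_z|f_J(z)-f_{J'}(z)|\ge|J\triangle J'|/(6d)$. Let $\widehat J$ minimize $\max_z|\widehat f(z)-f_{\widehat J}(z)|$. On success, $|J\triangle\widehat J|\le12d/200\le d/16$. By Lemma~\ref{lem:coin} and Pinsker's inequality, neighbouring sets give total variation distance at most $\sqrt{2N}/d$. Assouad's lemma then gives $\sqrt{2N}/d\ge1/4$.
\end{proof}

The protocols of~\cite{MBFR,ACG} draw their inputs uniformly from $\mathcal S$. No postprocessing of such data achieves Theorem~\ref{thm:main}, even for Hamiltonians.

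\begin{proposition}[Uniform probes are insufficient]
Let $2\le k\le n$ and $gT\ge1$. Consider protocols in which each experiment draws a fresh uniform $s\in\mathcal S$, evolves it for time at most $t_{\max}$, and measures it. Times and measurements may be adaptive. Predicting one-qubit marginals to error $1/2$ for the input $|0^n\rangle$ requires $N\ge\binom{n-1}{k-1}/(9g^2t_{\max}^2)$.
\end{proposition}
\begin{proof}
Normalize $g=1$ and put $D:=\binom{n-1}{k-1}$. Compare the zero generator with the Hamiltonian $H:=D^{-1}X_0\sum_S\prod_{j\in S}Z_j$, where $S$ runs over the $(k-1)$-subsets of $\{1,\dots,n-1\}$. Starting from $|0^n\rangle$, the expectation of $Z_0$ at time $1$ is $1$ in the first case and $\cos2<0$ in the second. So the two transcripts must be at total variation distance at least $1/3$.

For an input $s$, the Bhattacharyya coefficient of the two outcome laws is at least $|\langle s|e^{-itH}|s\rangle|\ge1-t_{\max}^2\langle s|H^2|s\rangle/2$. For uniform $s$, the mean of $\langle s|H^2|s\rangle$ is $2^{-n}\Tr H^2=1/D$. These bounds hold conditionally on the past. The two transcripts therefore have coefficient $\mathrm{BC}\ge1-Nt_{\max}^2/(2D)$. The claim follows from $\mathrm{TV}\le\sqrt{2(1-\mathrm{BC})}$.
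\end{proof}

\subsection{Dependence on the horizon}

\begin{theorem}[Exponential cost in $T$]
There are absolute constants $c,C>0$ with the following property. Let $k\ge6$, $q\ge2$, $n\ge18$ and $gT\ge C$. For some workload of product inputs, every general protocol with prediction error at most $1/20$ has worst-case total evolution time
$T_{\rm tot}\ge cg^{-1}\min\{e^{cgT},\sqrt n\}$.
\end{theorem}
\begin{proof}
We build a time-independent generator that performs a GHZ phase measurement on $\ell=2^D$ sites in time $\cO(D)$.

A \emph{cell} is a pair of qubits with an empty state $|\varnothing\rangle=|00\rangle$ and occupied states $|\underline x\rangle=|1x\rangle$, $x\in\{0,1\}$. Take a complete binary tree of depth $D$. Each node $v$ has two cells $a_v$ and $b_v$. Each leaf $j$ has one further qubit, with Pauli operator $Z_j$. This uses at most $9\ell$ qubits, and any remaining qubits are idle. For an internal node $v$ with children $v',v''$, and for a leaf $j$, define three \emph{moves} by the following jump operators, indexed by $y,y'\in\{0,1\}$:
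\begin{align*}
\text{spread: }&\textstyle\sum_x|\varnothing,\underline x,\underline x\rangle\langle\underline x,\varnothing,\varnothing|&&\text{on }(a_v,a_{v'},a_{v''}),\\
\text{read: }&\textstyle2^{-1/2}\sum_x(-1)^{xy}|\varnothing,\underline y\rangle\langle\underline x,\varnothing|&&\text{on }(a_j,b_j),\\
\text{add: }&|\underline{y\oplus y'},\varnothing,\varnothing\rangle\langle\varnothing,\underline y,\underline{y'}|&&\text{on }(b_v,b_{v'},b_{v''}).
\end{align*}
For unknown $\theta\in\{\pm1\}^\ell$, the Hamiltonian is $H_\theta:=-\ell^{-1/2}\sum_j\theta_jZ_j\otimes|\underline1\rangle\langle\underline1|_{a_j}$. Each qubit belongs to a bounded number of terms. So the generator lies in $\fL^+_{6,g_0}$ for an absolute constant $g_0$, and we normalize $g=g_0$.

In the input, the root's $a$-cell is in the state $(|\underline0\rangle-i|\underline1\rangle)/\sqrt2$ and all other cells are empty. The extra leaf qubits have uniformly random $Z$-eigenvalues $z_j$. This is a product of Pauli eigenstates.

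For each move, the sum of $L^\dagger L$ over its jump operators projects onto the states with occupied source cells and empty target cells. The Hamiltonian preserves occupations. In the quantum-jump representation, each move therefore fires exactly once, after an independent rate-one exponential delay from the moment it becomes possible. Let $\tau_j$ be the delay of the read move at leaf $j$. Given the delays, the process spreads a GHZ state over the leaves and adds the relative phase $\varphi=\ell^{-1/2}\sum_j\theta_jz_j\tau_j$. It measures each leaf in the $X$-basis and writes the parity $y$ of the outcomes into the root's $b$-cell. Hence
\[
f(z):=\E(-1)^y=\E\sin\varphi=\operatorname{Im}\prod_{j=1}^\ell\frac{1+i\theta_jz_j/\sqrt\ell}{1+1/\ell},
\qquad
\E_z[f(z)z_j]=\frac{\theta_j}{\sqrt\ell\,(1+1/\ell)^\ell}.
\]

The completion time is a maximum, over the $2^D$ leaves, of sums of $2D+1$ delays. Each delay satisfies $\E e^{\tau_j/2}=2$. So the process is unfinished at time $5D+12$ with probability at most $2^{3D+1}e^{-(5D+12)/2}<1/200$. At that time, the observable $|\underline0\rangle\langle\underline0|-|\underline1\rangle\langle\underline1|$ on the root's $b$-cell has expectation within $1/200$ of $f(z)$.

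Suppose that $T\ge5D+12$. A successful protocol then gives $\widehat f$ with $\E_z(\widehat f-f)^2\le0.055^2$. Guess $\theta_j$ as the sign of $\E_z[\widehat f(z)z_j]$. Each wrong sign contributes at least $1/(e^2\ell)$ to the squared error, so fewer than $\ell/16$ signs are wrong.

Changing one sign changes the generator by at most $4/\sqrt\ell$ in diamond norm. By Duhamel's formula, it changes a channel use of duration $t$ by at most $4t/\sqrt\ell$. Replacing the uses one at a time bounds the total variation distance between the outputs by $2T_{\rm tot}/\sqrt\ell$. Assouad's lemma gives $T_{\rm tot}\ge2^{D/2}/8$. To finish, take the largest $D$ with $9\cdot2^D\le n$ and $5D+12\le T$.
\end{proof}

\section{Application: verification without geometry}\label{sec:app}

For a workload with a single task, the average in~\eqref{eq:err} disappears. This gives a counterpart of the local-marginal guarantee of~\cite[Sec.~8]{MBFR} with no metric, no finite range, and no product assumption on the input. One generator serves all regions and times.

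\begin{corollary}[Simultaneous marginals and correlation functions]
Let $\cL\in\fL$, and let the workload be a single arbitrary state $\rho_0$ with no control. With probability at least $1-\delta$, the output of either protocol satisfies
\[
\max_{|A|\le q}\ \sup_{t\le T}\ \bigl\|\Tr_{\overline A}\bigl(e^{t\cL}(\rho_0)-e^{t\widehat\cL}(\rho_0)\bigr)\bigr\|_1\le\varepsilon .
\]
For Protocol~\ref{prot:replay}, on the same event, every $O$ supported on at most $q$ sites and every operator $O'$ satisfy
\[
\sup_{t\le T}\ \bigl|\Tr\bigl[\rho_0\,O'\bigl(e^{t\cL^\dagger}(O)-e^{t\widehat\cL^\dagger}(O)\bigr)\bigr]\bigr|\le\varepsilon\,\|O\|\,\|O'\| .
\]
\end{corollary}
\begin{proof}
The first claim is a special case of Theorems~\ref{thm:main} and~\ref{thm:short}. For the second, let $\|O\|\le1$, $\Delta:=\cL-\widehat\cL$ and $\rho_u:=e^{u\cL}(\rho_0)$. The Kadison--Schwarz inequality gives $\|e^{u\cL^\dagger}(B)\|_{\rho_0}\le\|B\|_{\rho_u}$. By Duhamel's formula,
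\[
\bigl\|e^{t\cL^\dagger}(O)-e^{t\widehat\cL^\dagger}(O)\bigr\|_{\rho_0}\le\int_0^t\bigl\|\Delta^\dagger\bigl(e^{(t-u)\widehat\cL^\dagger}(O)\bigr)\bigr\|_{\rho_u}\,du .
\]
The integrand is the left-hand side of~\eqref{eq:key}. The proofs of Theorems~\ref{thm:stab} and~\ref{thm:main} bound its integral by $\varepsilon$. Now apply~\eqref{eq:rhonorm}.
\end{proof}

For example, take all-to-all two-body couplings of size $\cO(1/n)$, together with a collective decay operator $n^{-1/2}\sum_je^{i\phi_j}|0\rangle\langle1|_j$ with unknown phases. This generator lies in $\fL_{2,g}$ with $g=\cO(1)$. For fixed $T$, $q$ and $\varepsilon$, a single model learned from $\cO(\log n)$ experiments reproduces all its $q$-qubit marginals and local dynamical correlation functions in any chosen state.

\begin{thebibliography}{99}
\small
\bibitem{Kraft} T.~Kraft et al. Bounded-error quantum simulation via Hamiltonian and Lindbladian learning. Preprint, 2025.
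\bibitem{MBFR} T.~M\"obus, T.~Bergamaschi, D.~Stilck Fran\c ca, and C.~Rouz\'e. Robust structure learning of $k$-local Lindbladians. arXiv:2606.23652, 2026.
\bibitem{ACG} I.~Arad, Z.~Chen, N.~Guo, P.~Rebentrost, and Z.~Yu. Near-optimal learning of local Lindbladians. arXiv:2606.20535, 2026.
\bibitem{LTW} L.~Lewis, E.~Tang, and J.~Wright. Learning the structure of open quantum systems. arXiv:2606.30358, 2026.
\bibitem{CY} Z.~Chen and Z.~Yu. Learning arbitrary Lindbladians from time evolution. arXiv:2607.28610, 2026.
\bibitem{HCP} H.-Y.~Huang, S.~Chen, and J.~Preskill. Learning to predict arbitrary quantum processes. \emph{PRX Quantum} 4, 040337, 2023.
\bibitem{DML} G.~Duan, C.~Mo, and D.~Luo. Toward foundation models for quantum dynamics with provable generalization. arXiv:2611.41625, 2026.
\bibitem{CDH} S.~Chen, J.~de Dios Pont, J.-T.~Hsieh, H.-Y.~Huang, J.~Lange, and J.~Li. Predicting quantum channels over general product distributions. arXiv:2409.03684, 2024.
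\bibitem{SE} T.~Schuster and A.~Elben. Probing the classical complexity of quantum dynamics experiments. arXiv:2609.31830, 2026.
\bibitem{Lig} T.~M.~Liggett. \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem{MZ} A.~W.~Majewski and B.~Zegarli\'nski. Quantum stochastic dynamics I: Spin systems on a lattice. \emph{Math. Phys. Electron. J.} 1, 1995.
\bibitem{BP} J.-B.~Bru and W.~de Siqueira Pedra. \emph{Lieb--Robinson Bounds for Multi-Commutators and Applications to Response Theory}. Springer, 2017.
\bibitem{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics} 16, 1050, 2020.
\bibitem{TBG} K.~Temme, S.~Bravyi, and J.~M.~Gambetta. Error mitigation for short-depth quantum circuits. \emph{Phys. Rev. Lett.} 119, 180509, 2017.
\bibitem{BGKT} S.~Bravyi, D.~Gosset, R.~K\"onig, and K.~Temme. Approximation algorithms for quantum many-body problems. \emph{J. Math. Phys.} 60, 032203, 2019.
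\bibitem{SF} D.~Stilck Fran\c ca, L.~A.~Markovich, V.~V.~Dobrovitski, A.~H.~Werner, and J.~Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. \emph{Nature Communications} 15, 311, 2024.
\bibitem{GR} E.~Greenshtein and Y.~Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10, 971, 2004.
\bibitem{RB} S.~Ross and J.~A.~Bagnell. Agnostic system identification for model-based reinforcement learning. \emph{ICML}, 2012.
\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{DKG} R.~Demkowicz-Dobrza\'nski, J.~Ko\l ody\'nski, and M.~Gu\c t\u a. The elusive Heisenberg limit in quantum-enhanced metrology. \emph{Nature Communications} 3, 1063, 2012.
\bibitem{Yu} B.~Yu. Assouad, Fano, and Le Cam. In \emph{Festschrift for Lucien Le Cam}, Springer, 1997.
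\end{thebibliography}

\end{document}
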